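# Global 3-D Formation Maneuver Control over Directed Graphs with Generic Shapes Selected by the Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers single-integrator agents in 3-D space. The followers measure relative positions in unaligned right-handed frames and have no communication, memory or clock. A finite library of shapes is given, which is arbitrary except that its coordinates are algebraically independent. We prove that if every follower has three disjoint directed paths to the leaders, then one globally Lipschitz protocol has the following property. Whenever the leaders stand at their positions in a translated, rotated and scaled copy of a library shape, the followers converge to that copy exponentially from *every* initial condition. The graph may contain cycles. Three leaders and three neighbors per follower thus suffice for any number of agents and shapes. With an added discontinuous term and large enough gains, maneuvers with bounded relative rates are tracked exactly after a finite time. The design is offline and centralized, its convergence rate is not quantified, and collisions are not considered.

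## I. Introduction

In formation maneuver control, a few leaders choose the position, orientation, size and shape of a formation, and the followers must infer this choice from local measurements. Real-Laplacian methods need four neighbors per follower in 3-D space [1], [2]. In the plane, the complex Laplacian needs two neighbors and no common frame, and it gives global exponential convergence over directed graphs [3], [4].

Fang and Xie [5] carried the complex Laplacian to 3-D space and studied how the leaders alone can change the shape. Their method leaves three difficulties. First, it rotates the formation about one common axis at a time, and the followers must be told when to switch weights. The augmented Laplacian of [6] is also rebuilt for each axis. Second, the followers need either their neighbors' velocities or two-way communication. Third, the available shapes lie in the null space of the Laplacian, and the condition for reaching arbitrary follower shapes requires at least as many leaders as followers.

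Nonlinear protocols can dispense with common axes, but global convergence then becomes difficult. Almost global convergence in 3-D space is known for acyclic graphs built from tetrahedra [7], [8]. For general directed graphs, the recent stability theory in [9] is local. Belabbas [10] showed that cycles can prevent even almost global stabilization of planar distance-based formations. The almost global result of [11] is planar and uses internal states and communication.

This paper addresses the three difficulties together, for a generic finite library of shapes and any directed graph in which the followers are three-reachable from the leaders.

1. One static Lipschitz protocol gives global exponential convergence, with no exceptional initial condition (Theorem 1). To our knowledge, this is new on general cyclic graphs even for a single shape.
2. The leaders select the shape by their positions alone. Three leaders suffice for a library of any size, so they can command all shapes in a compact set to any prescribed accuracy (Corollary 1).
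3. A discontinuous term gives exact tracking of simultaneous translation, scaling and arbitrary rotation with bounded relative rates (Theorem 2).

The protocol has two parts. A consensus law contracts the followers toward a base configuration. A follower whose view is close to a predesigned curve of shapes instead stabilizes that curve and moves along it, from the base to the target. Each follower makes this decision alone, so the main task is to show that conflicting decisions cannot trap the formation.

We use ideas from convex embeddings [12], diagonal stabilization [13], hierarchical sliding modes [14], stress arguments for global rigidity [15], and one-dimensional convex integration [16]. The versions needed here are proved below.

Section II states the problem. Section III develops a three-neighbor complex Laplacian. Section IV constructs the protocol, and Section V proves convergence. Sections VI and VII give a discussion and the conclusion.

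## II. Preliminaries and Problem Statement

### A. Notations

The sensing graph is $\mathcal G=(\mathcal V,\mathcal E)$, with leaders $\mathcal V_L$ and followers $\mathcal V_F$. An edge $(i,j)$ means that follower $i$ senses agent $j\ne i$. The neighbor set of $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. A follower is *three-reachable* if it has three directed paths to leaders that share only their first vertex.

The imaginary unit is $\iota$, and the dot product on $\mathbb C^3$ is bilinear. A *similarity* is a map $x\mapsto hRx+\beta$ with $h>0$ and $R\in SO(3)$. The *view* of $i$ in a configuration $p$ is $(p_j)_{j\in\bar{\mathcal N}_i}$.

A *trivial motion* of $q$ has the form $x_j=Sq_j+\beta$, where $S$ is a multiple of $I$ plus a skew matrix. Let $P_i(q)x$ be the component of $x|_{\bar{\mathcal N}_i}$ orthogonal to the trivial motions. The map $P_T(q)$ stacks these over $i\in T$.

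The map $E_i$ places a vector in the coordinates of agent $i$. We write $DV[x]$ for a one-sided directional derivative. Positive constants $c,C$ may change from line to line.

### B. Generic Configurations

A tuple of real numbers is *generic* if it is algebraically independent over $\mathbb Q$. It is *almost generic* if its transcendence degree is at least its length minus one.

We use the following fact [17, Ch. VIII, §5]. If $x\in\mathbb R^d$ has transcendence degree $\rho$ over a field $\mathbb K\subset\mathbb R$, then the vectors $\mathsf Dx$ form a space of dimension $\rho$ as $\mathsf D$ ranges over the $\mathbb K$-derivations of $\mathbb R$.

If $A=hR$, then $A^{-1}\mathsf DA$ is a multiple of $I$ plus a skew matrix. Hence, if $p_j-p_i=A(q_j-q_i)$ for all $j\in\mathcal N_i$, then
$$P_i(q)\,\mathsf Dq=P_i(q)\,(A^{-1}\mathsf Dp). \tag{1}$$

### C. Target Formation and Control Objective

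The agents obey $\dot p_i=v_i\in\mathbb R^3$. Given nominal configurations $r^1,\dots,r^M$, the target formation is
$$p_i^*(t)=\beta(t)+h(t)R(t)r_i^k. \tag{2}$$
The leaders stay at their target positions. The followers do not know $\beta,h,R$ or the selected index $k$.

**Definition 1.** A protocol $v_i=\phi_i((p_j-p_i)_{j\in\mathcal N_i})$ is *admissible* if $\phi_i$ is smooth away from the origin and $\phi_i(hRx)=hR\phi_i(x)$ for all $h>0$ and $R\in SO(3)$.

Such a protocol is globally Lipschitz by homogeneity, and it can be evaluated in any right-handed frame. The main objective is to achieve
$$\|p_F(t)-p_F^*\|\le Ce^{-ct}\|p_F(0)-p_F^*\| \tag{3}$$
for every $k$, all constant $\beta,h,R$, and every $p_F(0)$.

**Assumption 1.** Every follower is three-reachable.

**Assumption 2.** The tuple $(r^1,\dots,r^M)$ is generic.

**Lemma 1.** *Under Assumption 2, an admissible protocol can achieve (3) only if Assumption 1 holds. If Assumption 1 holds, it also holds in a spanning subgraph where every follower has exactly three neighbors.*

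*Proof.* By Menger's theorem, Assumption 1 says that every nonempty $T\subset\mathcal V_F$ has at least three neighbors outside $T$. Suppose some $T$ has a set $X$ of at most two such neighbors. At the target, the Jacobian rows of $T$ are supported on $T\cup X$ and annihilate the trivial motions. These motions span more than $3|X|$ dimensions on $T\cup X$. The rows are therefore dependent, which contradicts (3).

For the second claim, take an edge-minimal subgraph satisfying Assumption 1. Call $T$ tight if it has exactly three outside neighbors. The function $|\bigcup_{i\in T}\bar{\mathcal N}_i|-|T|$ is submodular, so the tight sets containing $i$ are closed under intersection. By minimality, each edge $(i,j)$ leaves one of them. The smallest one thus contains no neighbor of $i$, and $|\mathcal N_i|=3$. ∎

### D. Base Configuration

From now on, both assumptions hold and we use the subgraph of Lemma 1. Fix a strongly connected component $F$ of its follower graph, and put $N=|F|$. The outside neighbors of $F$ are its *anchors*. Each $i\in F$ has three disjoint paths to the anchors.

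Until the last step of Theorem 1, a configuration consists of $F$ and its anchors, $n_0$ agents in total. Vectors indexed by $F$ are extended by zero to the anchors.

For positive weights with $\sum_{j\in\mathcal N_i}\omega_{ij}=1$, define
$$f_i(p)=\sum_{j\in\mathcal N_i}\omega_{ij}(p_j-p_i),\qquad L=I-[\omega_{ij}]_{i,j\in F}.$$
The matrix $L$ is a nonsingular M-matrix, so $L^{-1}\ge0$ and all its principal minors are positive. The *base* $b^k$ is the configuration with the anchors of $r^k$ and with all $f_i=0$.

**Lemma 2.** *The weights can be chosen rational so that, in every $b^k$, the three neighbors of each $i\in F$ are non-collinear.*

*Proof.* The point $b_j^k$ is the expected position of the first anchor reached by the random walk from $j$. Fix $i$, and let the weights along its three paths, after their first edges, tend to one. The neighbors of $i$ then tend to three distinct anchors, which are non-collinear. Thus each of the finitely many conditions fails only on a proper algebraic set of weights. ∎

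Fix such weights. Define $\varrho>0$ by $\varrho^TL=\mathbf 1^T$, and put $V(p)=\sum_i\varrho_i\|f_i(p)\|$. With the anchors fixed as in $r^k$, this is a norm of $p-b^k$, and
$$DV[E_if_i]\le\Big(-\varrho_i+\sum_{j\in F}\varrho_j\omega_{ji}\Big)\|f_i\|=-\|f_i\|. \tag{4}$$
So each follower that applies consensus contributes a decrease of $V$.

## III. Complex Laplacian in 3-D Space

### A. Complex Constraint

Given a unit vector $e$, choose a right-handed orthonormal basis $(e_1,e_2,e)$ and put $\nu=e_1+\iota e_2$. Then $\nu\cdot\nu=0$. The pair $(\nu\cdot q_j,\ e\cdot q_j)$ is the complex–real representation of a position used in [5].

Let $w_{ij}$, $j\in\bar{\mathcal N}_i$, be the signed maximal minors of the $3\times4$ matrix with columns $(1,\nu\cdot q_j,e\cdot q_j)^T$. Each has the form $\pm\iota\,\nu\cdot((q_{j'}-q_{j''})\times(q_{j'''}-q_{j''}))$. The weights annihilate every affine function of $q_j$ whose linear part vanishes on $\nu$. Since $\nu^TS\nu=0$, every trivial motion satisfies
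$$\sum_{j\in\bar{\mathcal N}_i}w_{ij}\,\nu\cdot x_j=0. \tag{5}$$

Put $W=[w_{ij}]_{i,j\in F}$. Call the axis $e$ *good* for $q$ if all principal minors of $W$ are nonzero, and call $q$ *regular* if it has a good axis. These minors are homogeneous polynomials in $\nu$, and axes correspond to the points of the irreducible conic $\nu\cdot\nu=0$. Hence all but finitely many axes are good for a regular configuration.

If $e$ is good, then
$$\text{a trivial motion parallel to } e \text{ on }\bar{\mathcal N}_i\text{ is a translation.} \tag{6}$$
Indeed, the $3\times4$ matrix has rank three, so $\nu^TS=0$. A nonzero $S$ has rank at least two, so $S=0$.

**Lemma 3.** *Each base is regular, and for its good axes $W$ is a nonsingular diagonal matrix times $L$. Every almost generic configuration is regular.*

*Proof.* At a base, the vector $(1,-\omega_{ij})$ lies in the kernel of the $3\times4$ matrix. That matrix has rank three unless $e$ is normal to the triangle of neighbors. This proves the first claim.

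It follows that the product $\Delta$ of the principal minors is a nonzero integer polynomial in the variables $(\nu\cdot q_j,e\cdot q_j)$. Suppose $q=(x_j,y_j,z_j)_j$ is almost generic and not regular. Its ideal of relations over $\bar{\mathbb Q}$ is generated by one nonconstant polynomial. Since the $Z$-axis is not good, this polynomial divides both $\Delta(x+\iota y,z)$ and $\Delta(x-\iota y,z)$. So it depends only on $z$. Using the $X$-axis, it depends only on $x$, a contradiction. ∎

**Lemma 4.** *Let $q$ be regular and $\emptyset\ne T\subset F$. Then $P_T(q)$ is injective on displacements supported on $T$. If $j\notin T$ is a neighbor of $T$, its rank on displacements supported on $T\cup\{j\}$ is at least $3|T|+2$.*

*Proof.* Let $P_T(q)x=0$, with $x$ supported on $T\cup\{j\}$. If $x_j=0$, then (5) gives $\nu\cdot x=0$ for every good axis, so $x=0$.

If $x_j$ is parallel to a good axis $e$, then (5) shows that all of $x$ is parallel to $e$. By (6), $x$ is constant on each $\bar{\mathcal N}_i$ with $i\in T$. Take $i\in T$ that senses $j$, and follow a path from $i$ to the anchors that avoids $j$. This gives $x_j=0$.

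Thus $x\mapsto x_j$ embeds the kernel in a finite union of lines, and the kernel has dimension at most one. ∎

### B. Localizability

We need the views to determine the configuration at every point of a curve. A statement for generic configurations would not be enough.

**Lemma 5.** *Let $q$ be almost generic. If $p$ has the same anchors as $q$, and every view in $p$ is similar to the corresponding view in $q$, then $p=q$.*

*Proof. Step 1: a matrix pencil.* Let $Q_0=I,Q_1,\dots,Q_d$ be the distinct matrices among $I$ and the linear parts of the given similarities. If $d=0$, then $p=q$. Suppose $d\ge1$.

Give the edges of follower $i$ the color $c$ if its matrix is $Q_c$. Join all anchors by edges of color $0$. Write $x_\varepsilon=x_j-x_i$ for $\varepsilon=(i,j)$, so that $p_\varepsilon=Q_cq_\varepsilon$ on color $c$.

For a complex edge flow $y$, define its boundary by $\sum_\varepsilon y_\varepsilon x_\varepsilon=\sum_j(\partial y)_jx_j$ for all $x$. A *cycle* is a flow with $\partial y=0$. Define the moments
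$$m_c(y)=\sum_{\varepsilon\text{ of color }c}y_\varepsilon q_\varepsilon,\qquad\text{so that}\qquad\sum_{c=0}^dm_c(y)=\sum_j(\partial y)_jq_j. \tag{7}$$

Fix a good axis. The map $y\mapsto(m_c(y))_{c\ge1}$ from cycles to $(\mathbb C^3/\mathbb C\nu)^d$ is onto. To see this, take linear forms $l_c$ vanishing on $\nu$, with $l_0=0$, that annihilate its image. Then $l_c(q_\varepsilon)=x_\varepsilon$ for a potential $x$ that vanishes on the anchors. Thus $Wx=0$ and $x=0$. The three edges of a follower span $\mathbb C^3/\mathbb C\nu$, so all $l_c$ vanish.

Keep only a spanning tree and $2d$ further edges, chosen so that this map is bijective on their cycle space $Z$. By (7),
$$\text{a cycle in }Z\text{ with at most one nonzero moment is zero.} \tag{8}$$

Put $(\nu_0,\nu_1,\nu_2)=(-\bar\nu,2e,\nu)$ and $\nu(\zeta)=\sum_l\zeta^l\nu_l$. Then $\nu(\zeta)\cdot\nu(\zeta)\equiv0$. Write $m_c=\sum_lm_c^l\nu_l$ and define
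$$\Pi(\zeta)y=\big(\zeta m_c^0(y)-m_c^1(y),\ \zeta m_c^1(y)-m_c^2(y)\big)_{c\ge1}.$$
This vanishes exactly when $m_c(y)\in\mathbb C\nu(\zeta)$ for all $c\ge1$. Its leading coefficient $\Pi_1$ is bijective on $Z$. So $\Pi(\zeta)=\Pi_1(\zeta-\Theta)$ on $Z$ for an operator $\Theta$, and $m_c^l(y)=m_c^0(\Theta^ly)$ for $c\ge1$.

*Step 2: differentiation.* Consider derivations over $\mathbb Q$. By (1) and Lemma 4, $\mathsf Dp=0$ implies $\mathsf Dq=0$. Hence the vectors $\mathsf Dp$ span at least $3n_0-1$ dimensions. They contain $u^\perp$ for some real $u\ne0$.

Let $B(\zeta)=\sum_l\zeta^lB_l$ multiply the flow on color $c$ by the vector $Q_c^{-T}\nu(\zeta)$. For each $\zeta$ these vectors are distinct, since a scaled rotation is determined by its action on a plane. The three components $B^\alpha(\zeta)$ commute, and their squares sum to zero.

Put $S_c=Q_c^{-1}\mathsf DQ_c$. For $y\in Z$,
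$$\Big(\partial\sum_lB_l\Theta^ly\Big)\cdot\mathsf Dp=\sum_{c\ge1}\sum_{l,l'}m_c^0(\Theta^{l+l'}y)\,\nu_l^TS_c\nu_{l'}=0,$$
because $\nu(\zeta)^TS_c\nu(\zeta)\equiv0$. So there is a linear form $\mu$ on $Z$ with
$$\partial\sum_lB_l\Theta^ly=\mu(y)\,u. \tag{9}$$

*Step 3: $\mu$ is nonzero on every eigenvector.* Let $\Theta y=\zeta_0y$ and $\mu(y)=0$, and write $B=B(\zeta_0)$. By (9), each $B^\alpha y$ is a cycle. It is annihilated by $\Pi(\zeta_0)$, so it lies in the same eigenspace. Therefore
$$\partial B^{\alpha'}B^\alpha y=\mu(B^\alpha y)\,u^{\alpha'}.$$
The left side is symmetric and trace-free in $(\alpha,\alpha')$. Evaluate it at an agent with $u_j\ne0$. The vector $(\mu(B^\alpha y))_\alpha$ is then both parallel and orthogonal to the real vector $u_j$, so it vanishes.

Thus the kernel of $\mu$ in this eigenspace is invariant under all $B^\alpha$. If it were nonzero, it would contain a joint eigenvector. That is a cycle of one color, contradicting (8). In particular, every eigenspace of $\Theta$ is a line.

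*Step 4: a contradiction.* By Step 3, the map $y\mapsto\mu(\operatorname{adj}(\zeta-\Theta)y)$ is injective. It is therefore onto the polynomials of degree below $2d$. Choose $y$ with image $1$, and put $y(\zeta)=\operatorname{adj}(\zeta-\Theta)y$. Modulo $\Xi(\zeta)=\det(\zeta-\Theta)$, we have $\Theta y(\zeta)\equiv\zeta y(\zeta)$. Hence
$$\partial B^\alpha(\zeta)y(\zeta)\equiv u^\alpha,\qquad\Pi(\zeta)B^\alpha(\zeta)y(\zeta)\equiv0.$$

The operator $(\partial,\Pi(\zeta))$, from flows to $\operatorname{im}\partial\times\mathbb C^{2d}$, is square. Its determinant is a nonzero constant times $\Xi$. So the solution $Y^\alpha$ of $\partial Y^\alpha=u^\alpha$, $\Pi(\zeta)Y^\alpha=0$ is polynomial in $\zeta$. It is bounded at infinity because $(\partial,\Pi_1)$ is invertible. Thus it is constant, and $m_c(Y^\alpha)=0$ for $c\ge1$.

Now take an eigenvector $y$ with eigenvalue $\zeta_0$ and $\mu(y)=1$. The flow $B^\alpha(\zeta_0)y-Y^\alpha$ lies in its eigenspace, so it equals $\xi^\alpha y$ for some $\xi\in\mathbb C^3$. Therefore
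$$m_c(Y^\alpha)=\big(Q_c^{-T}\nu(\zeta_0)-\xi\big)^\alpha\,m_c(y).$$
For $c=0$, equation (7) shows that the left side is real and the right side lies in $\mathbb C\nu(\zeta_0)$. So it vanishes too. At most one color has $Q_c^{-T}\nu(\zeta_0)=\xi$. Hence $y$ has at most one nonzero moment, contradicting (8). ∎

## IV. Control Protocol of the Followers

### A. Local Gains

Let $J$ be a real-linear map on a product of copies of $\mathbb R$ and $\mathbb C$. Call $J$ *dominant* if there are weights $\vartheta_i>0$ and a norm $\Psi$ such that, at every $y\ne0$,
$$D\Psi[Jy]\le-c\|y\|,\qquad D\Psi[J\sigma]\le-c. \tag{10}$$
Here $\sigma$ is any vector with $|\sigma_i|\le\vartheta_i$ and with $\sigma_i=\vartheta_iy_i/|y_i|$ whenever $y_i\ne0$. A dominant map is Hurwitz.

**Lemma 6.** *The following maps are dominant.*

*(i) $-\operatorname{diag}(d_i)W$, where $W$ has nonzero leading principal minors $\Delta_i$, $\Delta_0=1$, and $d_i=\kappa^i\Delta_{i-1}/\Delta_i$. This holds for all small $\kappa>0$, locally uniformly in $W$.*

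*(ii) A real matrix $J$ with nonnegative off-diagonal entries and $Ja<0$ for some $a>0$.*

*(iii) A block triangular map with dominant diagonal blocks.*

*Proof.* (i) Factor $W=\mathsf L\mathsf U$ with $\mathsf L$ unit lower triangular and $\mathsf U$ upper triangular. Put $u_i=y_i/d_i$, $o=\mathsf L^{-1}u$, $\vartheta_i=|d_i|$ and $\Psi=\max_i\theta^i|o_i|$. At a maximizing index, $u_i=o_i(1+O(\theta))$. The derivatives of $o_i$ along $Jy$ and $J\sigma$ are
$$-\kappa^iu_i+O(\kappa^{i+1}\|u\|)\qquad\text{and}\qquad-\kappa^iu_i/|u_i|+O(\kappa^{i+1}).$$
Choose $\theta$ small and then $\kappa$ small.

(ii) Take $\vartheta=a$ and $\Psi=\max_i|y_i|/a_i$.

(iii) If block 1 drives block 2, take $\Psi=\max(\Psi_1,\epsilon\Psi_2)$ and $\vartheta=(\vartheta^1,\vartheta^2/\epsilon)$ with $\epsilon$ small. When the second term is active, the coupling is of relative size $O(\epsilon)$ in both inequalities. Then use induction. ∎

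Fix $k$, write $b=b^k$ and $r=r^k$, and hold the anchors at their positions in $r$.

Choose an affine function that is positive on the points of $b$ and nonconstant on each triangle of neighbors. Add a small positive multiple of $L^{-1}\mathbf 1$ to its values on $F$, and approximate by rationals. This gives $a\in\mathbb Q^F$ with $a>0$ and $La>0$. If $i$ senses no anchor, $a_i$ lies strictly between the smallest and largest values at its neighbors.

Consequently there is a matrix $\Gamma$ with zero row sums and $\Gamma a=0$, whose row $i$ is supported on $\bar{\mathcal N}_i$ and is positive on $\mathcal N_i\cap F$. If $i$ senses an anchor, one solves for the weight of that anchor. By the Perron–Frobenius theorem, the $F\times F$ block of $\Gamma$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Let $\pi>0$ be its left null vector, with $\pi^Ta=1$.

**Definition 2.** A block matrix $K$ *guides* $v\in\mathbb R^{3N}$ at $q$ if:

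- each block row $K_i$ is supported on $\bar{\mathcal N}_i$ and annihilates the trivial motions of $q$;
- $Kv=0$, and $P_i(q)v\ne0$ for all $i$;
- on follower displacements, zero is a simple eigenvalue of $K$ and all others have negative real parts.

Its left null vector $\ell=(\ell_i)$ is normalized by $\ell\cdot v=1$.

Let $e$ be good for $q$. Write $z_j=\nu\cdot x_j$ and $\tau_j=e\cdot x_j$, and define $K$ by
$$\nu\cdot(Kx)_i=-d_i\sum_jw_{ij}z_j,\qquad e\cdot(Kx)_i=(\Gamma\tau)_i+X_i(z). \tag{11}$$
The gains $d_i$ come from Lemma 6(i), with $\kappa$ a sufficiently small smooth function of $(q,e)$. The products $d_iw_{ij}$ do not depend on the choice of $e_1,e_2$.

The real-linear form $X_i$ depends only on $z|_{\bar{\mathcal N}_i}$ and makes the second row annihilate the trivial motions. It exists by (6), and the choice of least norm is smooth in $(q,e)$. The matrix (11) is block triangular. Also $P_i(q)(a\otimes e)\ne0$, by (6) and $La>0$. So $K$ guides $a\otimes e$.

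The component of $\ell_i$ along $e$ is $\pi_i$. Adding $\operatorname{Re}(\xi_id_i\sum_jw_{ij}z_j)$ to $X_i$ adds $\pi_i\operatorname{Re}(\xi_iz_i)$ to $\ell\cdot x$. Hence the other two components of $\ell_i$ can be prescribed freely.

Let $\Omega$ be the open set of pairs $(q,e)$ such that $e$ is good, all $f_i(q)\ne0$, and all $\hat f_i=f_i/\|f_i\|$ differ from $e$. On $\Omega$ we prescribe
$$\ell_i=\pi_i\big(e-\Lambda(e\cdot\hat f_i)\,\hat f_i^\perp\big), \tag{12}$$
where $\hat f_i^\perp$ is the component orthogonal to $e$. The function $\Lambda$ is smooth on $[-1,1)$, vanishes on $[-1,-\tfrac12]$, and satisfies $u<\Lambda(u)(1-u^2)$. Then $\ell_i\cdot f_i<0$ for all $i$.

For a general $v$ with all $P_i(q)v\ne0$, compose each $K_i$ with the orthogonal projection onto $(P_i(q)v)^\perp$. Call the result $K(q,e,v)$. It annihilates $v$ and equals (11) when $v=a\otimes e$.

Let $\mathcal O$ be the set of triples with $(q,e)\in\Omega$ for which this matrix guides $v$ and satisfies $\ell_i\cdot f_i<0$ for all $i$. The set $\mathcal O$ is open and invariant under positive scaling of $v$. It contains $(q,e,a\otimes e)$ for every $(q,e)\in\Omega$.

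### B. Guiding Curves

Let $\mathbb K$ be the field generated by the anchor coordinates of all $M$ shapes. For $s_0>0$, put $I_l=[-ls_0,1+ls_0]$. A *label* is a pair $(k,s)$ with $s\in I_4$.

**Lemma 7.** *For some $s_0>0$ and each $k$, there are a polynomial curve $\gamma=\gamma^k$ with fixed anchors and a smooth family $K(s)$, $s\in I_4$, with the following properties.*

*(i) $\gamma(0)=b^k$, $\gamma(1)=r^k$, and $K(s)$ guides $\gamma'(s)$ at $\gamma(s)$.*

*(ii) For $s\ne0$ and all $i$,*
$$\operatorname{sgn}(s)\,\ell_i(s)\cdot f_i(\gamma(s))\le-c|s|,\qquad\operatorname{sgn}(s)\,\tfrac{d}{ds}V(\gamma(s))\ge c.$$

*(iii) For $s=0,1$, we have $\gamma'(s)=a\otimes e^s$, and $K(s)$ has the form (11) with a good axis $e^s$.*

*(iv) For $J\le N+1$ distinct labels with $s_j\ne0$, the tuple $(\gamma^{k_j}(s_j))_j$ has transcendence degree at least $3NJ-J$ over $\mathbb K$.*

*Proof. Step 1: the ends.* Where all $f_i\ne0$, we have $DV[a\otimes e]=G(q)\cdot e$, with $G=-\sum_i\varrho_i(La)_i\hat f_i$. Genericity gives $G(r)\ne0$ and $\sum_i(r_i-b_i)\ne0$. Choose rational unit vectors $e^0,e^1$ such that $e^0$ is good for $b$, $(r,e^1)\in\Omega$, and
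$$e^0\cdot\sum_i(r_i-b_i)>0,\qquad G(r)\cdot e^1>0.$$

Start with the segment from $b$ to $b'=b+\epsilon a\otimes e^0$, for a small rational $\epsilon>0$. On it, $\hat f_i=-e^0$.

Put $w=r-b'$. At $b'$ we have $DV[w]=e^0\cdot\sum_i(r_i-b_i')>0$. By convexity, $DV[w]>0$ on the whole segment $[b',r]$. Every point of $(b',r]$ is almost generic, since $r$ is a rational function of that point and its parameter. So all points of $[b',r]$ are regular and have all $f_i\ne0$.

*Step 2: a zigzag.* Define
$$\mathcal P_q=\{(e,v):(q,e,v)\in\mathcal O,\ DV(q)[v]>0\}.$$
For $q\in[b',r]$, let $\mathcal H_q$ be the set of axes with $(q,e)\in\Omega$ and $G(q)\cdot e\ge0$. It is a closed hemisphere or a sphere with finitely many points removed, so it is path-connected.

For $e\in\mathcal H_q$, the pair $(e,w+Ha\otimes e)$ lies in $\mathcal P_q$ for all large $H$, uniformly on compact sets of axes. These rays therefore end in a single path component $\mathcal C_q$ of $\mathcal P_q$. By scaling and openness, $(e^0,a\otimes e^0)\in\mathcal C_{b'}$ and $(e^1,a\otimes e^1)\in\mathcal C_r$.

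Fix $q^*\in[b',r]$ and choose $e$ with $\pm e\in\mathcal H_{q^*}$. Choose $H$ so that $(q,\pm e,w\pm H'a\otimes e)\in\mathcal O$ for all $H'\ge H$ and all $q$ near $q^*$. Put $v_\pm=w\pm Ha\otimes e$.

A compact path in $\mathcal P_{q^*}$ joins the pairs $(\pm e,v_\pm)$, and it lies in $\mathcal P_q$ for all nearby $q$. For nearby $q$ on the segment, one of $\pm e$ lies in $\mathcal H_q$, so both pairs lie in $\mathcal C_q$.

Cover the segment by finitely many such neighborhoods and subdivide it finely. Since $v_++v_-=2w$, each piece can be replaced by two edges with directions $v_+$ and $v_-$. We obtain a polygon from $b'$ to $r$ whose edges carry pairs in $\mathcal P_q$. At every corner, the incoming and outgoing pairs are joined in $\mathcal P_q$. This includes the turn from $(e^0,a\otimes e^0)$ at $b'$ and the turn to $(e^1,a\otimes e^1)$ at $r$.

*Step 3: smoothing.* At each corner, insert a parameter interval of length $\epsilon'$ on which $(e,\gamma')$ follows a smooth joining path, constant near its ends. This moves the curve by $O(\epsilon')$. Correct the endpoint by a $C^1$-small change of the last edge. By compactness, $(e,\gamma')\in\mathcal P_\gamma$ persists for small $\epsilon'$. Reparametrize by $[0,1]$ without changing the speed near the ends.

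*Step 4: a generic polynomial.* Approximate this curve in $C^1$ by
$$\gamma(s)=\gamma_H(s)+s^2(1-s)^2\sum_{l=0}^{\bar l}c_ls^l,\qquad\bar l\ge N,$$
where $\gamma_H$ is the cubic with the same end values and end derivatives. Choose the coordinates of all $c_l$, for all $k$, algebraically independent over the field of the library.

Put $K(s)=K(\gamma(s),e(s),\gamma'(s))$. The required conditions are open in $\gamma$, $\gamma'$ and $f_i(\gamma(s))/s$, and these are approximated uniformly. For small $s>0$, the $\Lambda$-term in (12) vanishes. Hence $K(s)$ extends smoothly to small $s\le0$ by omitting that term, and it also extends past $s=1$.

Near zero, $f_i(\gamma(s))=-s(La)_ie^0+O(s^2)$ and $\ell_i(0)=\pi_ie^0$. This gives (i)–(iii).

The parameters $(r_F^k,c_l^k)$ are algebraically independent over $\mathbb K$. By interpolation, the affine map from them to the follower coordinates at $J$ labels as in (iv) is onto. Applying a $\mathbb K$-derivation to these coordinates gives the linear part of this map, plus the terms $(\gamma^{k_j})'(s_j)\,\mathsf Ds_j$. The resulting space has codimension at most $J$, which proves (iv). ∎

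By (iv), every $\gamma^k(s)$ with $s\ne0$ is almost generic. Say that a view of $i$ *has label* $(k,s)$ if it is similar to the view of $i$ in $\gamma^k(s)$.

**Lemma 8 (No False Agreement).** *A view has at most one label. Suppose every $i\in F$ has either $f_i(p)=0$ or a labeled view. If the anchors of $p$ are those of $r^k$, then either $p=b^k$, or all views have one label $(k,s)$ and $p=\gamma^k(s)$. If all anchors are at the origin, then $p=0$.*

*Proof.* Suppose a view has two labels. If both parameters are nonzero, (1) and Lemma 4 impose at least three conditions on the derivatives of the two configurations. Lemma 7(iv) allows only two. If exactly one parameter is zero, then $f_i$ vanishes for only one of them, which is impossible.

If both are zero, consider the two triangles of neighbors. By Lemma 2, they are images of the respective anchors under a surjective rational linear map. They are therefore jointly generic and are not similar.

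Next let $S=\{i:f_i(p)\ne0\}$. If $S$ is empty, the conclusion is immediate. Otherwise partition $S$ by label into $T_1,\dots,T_J$, with corresponding configurations $q^1,\dots,q^J$. Their parameters are nonzero. For a derivation that vanishes on the anchors of $p$, the equations $f_i=0$ outside $S$ determine $\mathsf Dp$ from $\mathsf Dp_S$. By (1), the vectors
$$\big(P_{T_j}(q^j)\,\mathsf Dq^j\big)_{j\le J} \tag{13}$$
span at most $3|S|$ dimensions.

Suppose no class equals $F$. By strong connectivity, each class has an outside neighbor in $F$. Lemmas 4 and 7(iv) show that the vectors (13) span at least $\sum_j(3|T_j|+2)-J>3|S|$ dimensions, a contradiction.

So all of $F$ has one label $(k',s)$. Suppose $k'\ne k$, or the anchors of $p$ are at the origin. Then $q^1$ has transcendence degree at least $3n_0-1$ over the field of the anchors of $p$. Lemma 4, applied with an anchor as $j$, gives at least $3N+1$ dimensions in (13). This is again impossible. Thus $k'=k$, and Lemma 5 gives $p=q^1$. ∎

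### C. The Protocol

Similarities act freely and properly on non-collinear views. By Lemmas 7(i) and 8, the curves $\gamma^k$ give disjoint embedded arcs in the quotient manifold. By the tubular neighborhood theorem, the views in a fixed tube about the interiors of these arcs have a unique smooth representation
$$p_j=\beta_i+h_iR_i\big(\gamma_j^{k_i}(s_i)+y_{ij}\big),\qquad j\in\bar{\mathcal N}_i.$$
Here $y_i=(y_{ij})_j$ is small and is orthogonal to the trivial motions and to $(\gamma^{k_i})'(s_i)|_{\bar{\mathcal N}_i}$.

For a small $\delta>0$, put $\eta=\delta^{3/2}$. On the tube define
$$\varpi_i=K_i^{k_i}(s_i)\,y_i+\eta(1-s_i)\,(\gamma_i^{k_i})'(s_i),\qquad g_i=h_iR_i\varpi_i.$$

Let $\chi,\chi_0$ be smooth functions with values in $[0,1]$. The function $\chi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The function $\chi_0$ equals $1$ on $I_2$ and has support in the interior of $I_3$. Put $\chi_i=\chi(\|y_i\|/\delta)\chi_0(s_i)$ on the tube and $\chi_i=0$ elsewhere, and let $\lambda_i=1-\chi_i$. The protocol is
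$$v_i=\phi_i=\lambda_if_i+\chi_ig_i. \tag{14}$$
It is admissible when $2\delta$ is less than the radius of the tube.

## V. Formation Maneuver Control in 3-D Space

### A. Global Exponential Convergence

The next lemma describes the motion near a base under arbitrary decisions of the followers.

**Lemma 9.** *For any measurable $\lambda_i(t)\in[0,1]$, every solution of*
$$\dot\xi_i=-\lambda_i(t)(L\xi)_i+(1-\lambda_i(t))(K(0)\xi)_i \tag{15}$$
*approaches the line $\mathbb R\gamma'(0)$.*

*Proof.* Split $\xi$ into $(z,\tau)$ using the axis $e^0$. By Lemma 3, row $i$ of $\operatorname{diag}(d_i)W$ is a positive multiple of row $i$ of $L$. The calculation in (4) then shows that $z\to0$ exponentially.

The ratios $u_i=\tau_i/a_i$ satisfy
$$\dot u_i=\sum_{j\in\mathcal N_i\cap F}c_{ij}(t)(u_j-u_i)-\epsilon_i(t)u_i+O(\|z\|),$$
with bounded coefficients $c_{ij}\ge c$ and $\epsilon_i=\lambda_i(La)_i/a_i\ge0$. Hence $\max_i|u_i|$ tends to a limit $\bar u$.

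Any limit of time translates solves an equation of the same type on $\mathbb R$, without the last term, and has $\max_i|u_i|\equiv\bar u$. Up to sign, some $u_i(0)$ equals $\bar u$. The nonnegative functions $o_j=\bar u-u_j$ satisfy
$$\dot o_j\ge-Co_j+c\sum_{l\in\mathcal N_j\cap F}o_l.$$
So $o_i$ vanishes for $t\le0$, and so does $o_j$ at each neighbor in $F$. Strong connectivity gives $u(0)=\bar u\mathbf 1$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, protocol (14) achieves objective (3) for all sufficiently small $\delta$. Thus, under Assumption 2, an admissible protocol achieving (3) exists if and only if every follower is three-reachable.*

*Proof.* Necessity is Lemma 1. For sufficiency, first consider one component $F$, with its anchors fixed as in $r=r^k$. All constants in Steps 1–4 are independent of $\delta$.

*Step 1: motion near the curve.* Near $\gamma$, write $p=\gamma(s)+x$ with $\ell(s)\cdot x=0$. The matrix $K(s)$ is Hurwitz on this hyperplane. Let $|x|_s$ be a corresponding smooth family of quadratic Lyapunov norms.

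The tube coordinates satisfy $(h_iR_i,s_i,y_i)=(I,s,0)+O(\|x\|)$. To first order, $y_i$ differs from $x|_{\bar{\mathcal N}_i}$ by a trivial motion and a multiple of $\gamma'$. Therefore
$$g=K(s)x+\eta(1-s)\gamma'(s)+O(\|x\|^2+\eta\|x\|). \tag{16}$$
Along $\dot p=g$, for small $x$ and $\delta$,
$$\dot s=\eta(1-s)+O(\|x\|^2+\eta\|x\|),\qquad\tfrac{d}{dt}|x|_s\le-c|x|_s. \tag{17}$$

Define the *core* as $\{s\in I_1,\ |x|_s\le c_0\delta\}$, with $c_0$ so small that all $\chi_i=1$ there. Since $\delta^2=o(\eta)$, (17) shows that the core is forward invariant. It also shows that trajectories in the core converge to $r$, and that $r$ is locally exponentially stable. We show that every trajectory enters the core.

*Step 2: a Lyapunov function.* Put $\bar V(s)=V(\gamma(s))$ and $\psi=\bar V(s)+\epsilon|x|_s$. Consider the cone $|x|_s<\theta|s|$. There $\|p-b\|$ is comparable to $|s|$, the gradient of $s$ is $\ell(s)+O(\|x\|)$, and $f_i(p)=f_i(\gamma(s))+O(\theta|s|)$.

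Choose $\epsilon$ small and then $\theta$ small. Lemma 7(ii) gives
$$D\psi[E_if_i]\le-c|s|\quad\text{in the cone}. \tag{18}$$
If also $|s|\ge\delta$, then $\|g_i\|\le C(\theta+\sqrt\delta)|s|$, so $D\psi[E_i(f_i-g_i)]\le0$. The closed loop is $\dot p=g+\sum_i\lambda_iE_i(f_i-g_i)$. Hence, by (17),
$$\dot\psi\le-c|x|_s+\eta(1-s)\bar V'(s). \tag{19}$$

We join $\psi$ to $V$ with a cutoff $\varphi=\varphi_0(s)\varphi_1(|x|_s/|s|)$ taking values in $[0,1]$. The function $\varphi_0$ equals $1$ on $I_3$ and has support in the interior of $I_4$. The function $\varphi_1$ equals $1$ on $[0,\theta']$, vanishes on $[\theta/2,\infty)$, and satisfies $|u\varphi_1'(u)|\le\theta$. This is possible for small enough $\theta'$.

Put $U=(1-\varphi)V+\varphi\psi$, with $U=V$ outside the cone. Since $|\psi-V|\le C\|x\|$, we have $|\psi-V|\,\|\nabla\varphi\|\le C\theta$. Thus $U$ is globally Lipschitz and comparable to $\|p-b\|$. Its directional derivative is sublinear away from $b$.

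For small $\theta$, (4) and (18) give $DU[E_if_i]\le-c\|f_i\|$. Moreover, $\chi_i\|g_i\|\le C\delta(1+\|p-b\|)$. So for every $p\ne b$,
$$\dot U\le-c\sum_i\lambda_i\|f_i\|+C\delta(1+\|p-b\|). \tag{20}$$

*Step 3: motion away from the curve.* Let $\mathcal W$ be the open set where $s\in\operatorname{int}I_3$ and $|x|_s<\theta'|s|$. We claim that there are $c,\rho>0$ such that, for all small $\delta$,
$$\sum_i\lambda_i\|f_i\|\ge c\|p-b\|\quad\text{if }p\notin\mathcal W\text{ and }\|p-b\|\ge\rho\delta. \tag{21}$$

Otherwise there is a sequence with $\delta\to0$ and $p\notin\mathcal W$, along which both $\delta$ and $\sum_i\lambda_i\|f_i\|$ are $o(\|p-b\|)$. Pass to a subsequence on which $S=\{i:\chi_i>0\}$ is fixed. Then $\|y_i\|\le2\delta$ on $S$, and $f_i=o(\|p-b\|)$ outside $S$. A further subsequence falls into one of three cases.

- **$p\to\bar p\ne b$.** Each view from $S$ tends either to a labeled view with parameter in $\operatorname{supp}\chi_0$, or to a single point, where $f_i=0$. Lemma 8 gives $\bar p=\gamma(s)\in\mathcal W$, a contradiction.
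- **$\|p\|\to\infty$.** The same reasoning applies to a limit of $p/\|p-b\|$. This limit is nonzero and has its anchors at the origin, contradicting Lemma 8.
- **$p\to b$.** Let $\xi$ be a limit of $(p-b)/\|p-b\|$. For $i\in S$, the differential of $y_i$ annihilates $\xi$, so $(K(0)\xi)_i=0$. For $i\notin S$, we have $(L\xi)_i=0$. Thus $\xi$ is a constant solution of (15) and is parallel to $\gamma'(0)$. Then $|x|_s/|s|\to0$, so eventually $p\in\mathcal W$, a contradiction.

This proves (21). Enlarge $\rho$ so that $|s|\ge\delta$ at points of $\mathcal W$ with $\|p-b\|\ge\rho\delta$, and so that (20) gives
$$\dot U\le-c\|p-b\|\quad\text{if }p\notin\mathcal W\text{ and }\|p-b\|\ge\rho\delta. \tag{22}$$

In $\mathcal W$ we have $U=\psi$. A point of $\mathcal W$ outside the core has either $|x|_s>c_0\delta$ or $s\notin I_1$. In the second case, $(1-s)\bar V'(s)\le-c$. Since $\eta=o(\delta)$, (19) and (22) give $\dot U\le-c\eta$ at all points outside the core with $\|p-b\|\ge\rho\delta$.

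*Step 4: motion near the base.* By Step 3, a trajectory that never enters the core eventually stays in a ball $\|p-b\|\le C\delta$. Suppose such trajectories exist along a sequence $\delta\to0$. Shift time so that they stay in this ball for $t\ge0$, and put $\xi=(p-b)/\delta$.

By (16), $g/\delta=K(0)\xi+o(1)$. Along a subsequence, $\xi$ converges locally uniformly and the $\lambda_i$ converge weak-*. The limit solves (15). Because $|x|_s>c_0\delta$, it stays a fixed positive distance from $\mathbb R\gamma'(0)$. This contradicts Lemma 9. So for small $\delta$, every trajectory enters the core.

*Step 5: the whole network.* Fix $\delta$ small enough for all components and all $k$. Each component is globally asymptotically stable, hence uniformly attractive on compact sets. It is locally exponentially stable, and (22) gives exponential decay outside a compact set. It is therefore globally exponentially stable.

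For a globally Lipschitz system with flow $\Phi_t$ and $\|\Phi_t(x)\|\le Ce^{-2ct}\|x\|$, put
$$\Upsilon(x)=\sup_{t\ge0}e^{ct}\|\Phi_t(x)\|.$$
The supremum can be taken over a fixed bounded interval. So $\Upsilon$ is globally Lipschitz and comparable to $\|x\|$. If the vector field is multiplied by $\alpha>0$ and an input $\mathsf d$ is added, then
$$\dot\Upsilon\le-c\alpha\Upsilon+C\|\mathsf d\|. \tag{23}$$

Errors in the anchors of a component act as an input bounded by a constant times those errors. Applying (23) to the components in topological order proves (3) for $p^*=r^k$. Definition 1 extends it to all $\beta,h,R$. ∎

### B. Exact Tracking of Maneuvers

The Jacobian $J$ of the whole closed loop at $r^k$ is block triangular in the components. Within a component, block row $i$ is
$$K_i(1)-\eta\,a_ie^1\,ds_i.$$
In the coordinates $(z,\tau)$ of the axis $e^1$, this is again block triangular, with $z$-block $-\operatorname{diag}(d_i)W$.

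The $\tau$-block is an $O(\eta)$ perturbation of $\Gamma$, and its row $i$ is supported on $\bar{\mathcal N}_i$. Its off-diagonal entries are therefore nonnegative for small $\delta$. It sends $a$ to $-\eta a$, because $ds_i(\gamma'(1))=1$. By Lemma 6, $J$ is dominant. Let $\vartheta_i,\vartheta_i'$ be its weights for $z_i,\tau_i$.

As in [5], let $\digamma(z)=z/|z|$ and $\digamma(0)=0$. On the tube of shape $k$, use the axis and weights of that shape to define $\sigma_i\in\mathbb R^3$ by
$$\nu\cdot\sigma_i=\vartheta_i\digamma(\nu\cdot\varpi_i),\qquad e^1\cdot\sigma_i=\vartheta_i'\digamma(e^1\cdot\varpi_i).$$
The tracking protocol is
$$v_i=\alpha_1\phi_i+\alpha_2\chi_ih_iR_i\sigma_i. \tag{24}$$
It uses the same measurements as (14).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix a sufficiently small $\delta$. There are constants $C_1,C_2,C_3$ with the following property. Let the leaders follow (2) with fixed $k$ and locally absolutely continuous parameters satisfying*
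$$|\dot h|/h+\|\dot R\|+\|\dot\beta\|/h\le\bar\mu.$$
*If $\alpha_2>C_1\bar\mu$ and $\alpha_1\ge C_2\alpha_2$, then every Filippov solution under (24) satisfies $p_F(t)=p_F^*(t)$ for all*
$$t\ge\frac{C_3}{\alpha_2}\log\Big(2+\frac{\|p_F(0)-p_F^*(0)\|}{h(0)}\Big).$$

*Proof.* Put $\tilde p_i=h^{-1}R^T(p_i-\beta)$ and $x=\tilde p_F-r_F^k$. In these coordinates the leaders are fixed. The followers obey (24) with an added term of size at most $C\bar\mu(1+\|x\|)$. The discontinuous term has size at most $C\alpha_2(1+\|x\|)$.

Apply (23) to the whole network. For $C_1\ge1$ and large $C_2$, it gives
$$\dot\Upsilon\le-c\alpha_1\Upsilon+C\alpha_2.$$
Thus, for large $C_2$, the state enters any prescribed neighborhood of $r^k$ within time $C\alpha_1^{-1}\log(2+\|x(0)\|)$ and stays there.

Near $r^k$, all $\chi_i=1$. The vector $\varpi=(\varpi_i)$ is a smooth coordinate system there, and it vanishes at $r^k$ with differential $J$. Almost everywhere along a Filippov solution,
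$$\dot\varpi=(J+O(\|\varpi\|))(\alpha_1\varpi+\alpha_2\sigma)+O(\bar\mu),$$
with $\sigma$ as in (10). Hence
$$\dot\Psi\le-(c-C\|\varpi\|)(\alpha_1\|\varpi\|+\alpha_2)+C\bar\mu\qquad(\varpi\ne0).$$
Choose the neighborhood small and $C_1$ large. Then $\dot\Psi\le-c\alpha_2$ whenever $\varpi\ne0$. So $\varpi$ reaches zero within a further time $C/\alpha_2$ and stays there. ∎

## VI. Discussion of the Proposed Method

### A. Shape Change

To change the shape, the leaders move to their positions in a copy of another member of the library. Both theorems hold from every initial condition, so they apply again once the leaders arrive. No weight is switched and no message is sent.

**Corollary 1.** *Suppose Assumption 1 holds, possibly with only three leaders. For every compact set $\mathcal S$ of configurations and every $\epsilon>0$, there is one admissible protocol with the following property. For each $q\in\mathcal S$, some fixed leader positions make the formation converge globally and exponentially to a configuration within $\epsilon$ of $q$.*

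*Proof.* Perturb a finite $\epsilon/2$-net of $\mathcal S$ to a generic library and apply Theorem 1. ∎

By comparison, the full-row-rank condition in [5] gives arbitrary follower shapes exactly, but it requires at least half of the agents to be leaders.

### B. The Need for Nonlinearity

The matrices in $SO(3)$ span all $3\times3$ matrices. So a relative-position protocol with constant matrix weights that vanishes on all rotated copies of $r$ vanishes on all its affine images. With three leaders and generic $r$, the mirror image in the leaders' plane is then a second equilibrium. Such a linear protocol cannot achieve (3).

Theorem 1 does not conflict with the obstruction in [10]. There, a planar agent knows only the desired lengths of its own edges. Here, each follower's protocol is designed from the whole graph and library.

### C. Limitations

The library must be finite and generic. The proof gives no numerical value for $\delta$ or the convergence rate, and both may be very small. In particular, a large library may require precise sensing. During a change of shape the formation may contract toward a base, so the transient is neither prescribed nor guaranteed to be collision-free.

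## VII. Conclusion

For generic finite libraries of 3-D shapes, three-reachability is exactly the condition under which one admissible protocol gives global exponential convergence to the shape and pose selected by the leaders. The followers need three neighbors each, and no communication, memory or common orientation. With a discontinuous term and large enough gains, they also track maneuvers with bounded relative rates exactly. Quantitative rates and collision-free transients remain open.
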